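\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\def\ep{\epsilon}
\def\d{\delta}
\def\R{\mathbb R}
\def\E{\mathbb E\,}
\def\tr{{\rm tr}\,}
\def\ran{{\rm ran}\,}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{A linearly convergent discrete Dynamical Systems Method for
ill-posed equations with monotone polynomial operators
\footnote{Math subject classification: 47H05, 47J06, 65H10, 65J20, 65Y20,
90C33$\quad$ key words: dynamical systems method, ill-posed problems,
monotone operators, Newton's method, polynomial time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let (*) $B(u)-f=0$ be an equation with a monotone polynomial operator of
degree $m$, whose derivative need not be symmetric or invertible. The
continuous regularized Newton method (DSM) converges exponentially fast, but
the known step counts for its discrete versions are powers of the accuracy.
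We construct a discrete version such that:
1) the initial approximation is arbitrary,
2) the error bound is halved every $O(d^{1/3}\log^2d)$ Newton steps, where
$d$ is an effective dimension of the nonlinearity,
3) the constant in this estimate depends on $m$ only.\\
\hspace*{0.5cm} In $\R^n$ one has $d\le n+2$, however (*) is conditioned.
There we also prove a Fredholm alternative for (*) and a stability estimate
with the H\"older exponent $1/m$. Consequently, the solvability of (*) can
be decided, and its minimal-norm solution approximated, in polynomial time.
\end{abstract}

\section{Introduction}

We ask how many Newton steps are needed to solve the operator equation
$$
B(u)-f=0,\quad f\in H,
\eqno{(1.1)}
$$
when $B'(u)$ need not have a bounded inverse. All Hilbert spaces are real
and separable. A {\it polynomial} is a map $P(x)=\sum_{j=0}^mP_j[x,\dots,x]$
with bounded $j$-linear $P_j$. It is {\it monotone} if
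$(P(x)-P(x'),x-x')\ge0$ for all $x,x'$. Our assumption is:

A)\,\,{\it $B(u)=Au+K^*\Phi(Ku)$, where $A$ is a bounded linear monotone
operator in $H$, $K:H\to H_1$ is a nonzero Hilbert--Schmidt operator, and
$\Phi$ is a monotone polynomial of degree at most $m$ in $H_1$.}

Every monotone polynomial map of $\R^n$ satisfies A), with $A=0$ and $K=I$.
For an example in $H=L^2(0,1)$, let $K$ be an integral operator with a $C^1$
kernel, let $H_1=H^1(0,1)$, and let $(\Phi(x),z)=\int_0^1x^3z\,ds$.

For each $\ep>0$ the equation
$$
B(V_\ep)+\ep V_\ep-f=0
\eqno{(1.2)}
$$
has exactly one solution, by the Minty--Browder theorem. An error $\d$ in
$f$ moves $V_\ep$ by at most $\d/\ep$. If (1.1) is solvable and $y$ is its
minimal-norm solution, then $\|V_\ep\|\le\|y\|$, and $V_\ep\to y$ as
$\ep\to0$ (see [1]). The dynamical systems method (DSM) of Ramm [1] finds
$V_\ep$ from the Cauchy problem
$$
\dot u=-[B'(u)+\ep I]^{-1}[B(u)+\ep u-f],\quad u(0)=u_0.
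\eqno{(1.3)}
$$
For any $u_0$, the time $2\log(1/\ep)$ suffices to come within $O(\ep)$ of
$V_\ep$.

This logarithm is lost in the known discrete schemes. The iteration in [1]
defines its parameter through the unknown $V_\ep$, and no step count is
given. In the explicit schemes of [2] and [3] the regularization parameter
at step $k$ decreases no faster than $1/k$. For monotone operators with a
Lipschitz derivative, a residual $\ep$ can be reached in $\ep^{-2/5}$ Newton
steps, up to a logarithm. This exponent is optimal for deterministic methods
which use only values of $B$ and $B'$; see [4], the concurrent work cited
there, and also [5]. The higher-order methods of [4] have smaller exponents,
but each of their steps is itself a nonlinear problem.

Fix $\rho>0$ with $\rho\ge\|u_0\|$ and $\rho\ge\|V_\ep\|$. Let $s_j$ be the
singular values of $K$, let $\|K\|_2$ be its Hilbert--Schmidt norm, and put
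$$
M:=\sup_{\|x\|\le\rho\|K\|_2}\|\Phi'(x)\|,\quad
\Lambda:=\|A\|+M\|K\|^2,\quad
d:=2+\sum_j\min\Big\{1,\frac{Ms_j^2}{\ep}\Big\}.
\eqno{(1.4)}
$$
Upper bounds may be used in place of these numbers. We write $a\lesssim b$
if $a\le c(m)b$, where $c(m)$ depends on $m$ only.

{\it Our main result is an iterative process which, for $0<\eta\le1$, finds
a point $u$ with $\|u-V_\ep\|\le\eta\rho$ in}
$$
\lesssim\ d^{1/3}\log^2d\,\cdot\,\log\frac{2(\Lambda+\ep)}{\ep\eta}
\eqno{(1.5)}
$$
{\it Newton steps. No source condition and no nondegeneracy of $B'$ are
required.}

If the $s_j$ decay exponentially and $\eta$ is a power of $\ep$, then (1.5)
is $(\log\frac1\ep)^{4/3+o(1)}$. In $\R^n$ one has $d\le n+2$, so the rate
of linear convergence depends on $n$ and $m$ alone. To pass from $V_\ep$ to
$y$ one needs a stability estimate.

{\it For monotone polynomial equations in $\R^n$ with rational data of
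binary length $L$, we prove that solvability is a linear condition, and
that}
$$
\|y\|\le2^{L^c},\qquad \|V_\ep-y\|\le2^{L^c}\ep^{1/m},
\eqno{(1.6)}
$$
{\it with an absolute constant $c$. Thus $y$ itself, and not only a point
with a small residual, can be approximated in polynomial time.}

Without monotonicity the stability exponent can be $2^{-n}$, as the system
$u_{i+1}=u_i^2$ $(i<n)$, $u_n^2=0$ shows.

The closest earlier results concern gradients of convex polynomials. Slot,
Steurer and Wiedmer [6] proved an exponential bound for a minimizer over a
polyhedron, and deduced a polynomial-time algorithm from the ellipsoid
method. Theorem 2.1(i) and formula (2.9) below extend their bound and their
splitting off of linear directions to monotone maps. Nesterov [7] obtained
linear convergence for convex quartics, at a rate governed by a condition
number. For $\ell_p$ regression in $\R^n$, the method of [8] solves about
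$n^{(p-2)/(3p-2)}$ linear systems. Estimate (1.5) gives the limit $1/3$ of
these exponents for all monotone polynomial maps. Cutting-plane methods, by
comparison, take at least of the order of $n$ steps for each digit.

Several ideas of the proof are borrowed. Path following in local norms for
monotone operators is due to Nesterov and Nemirovskii [9, Ch.~7]. Gaussian
smoothing is combined with acceleration in [10]. The exponent $2/3$ behind
Lemma 3.3 was found for convex minimization in [10] and [11], and
extrapolated proximal steps for monotone operators are used in [4]. The
choice of the metric is suggested by the Lewis weights in [8] and by the
Gaussian variational approximation [12].

The restriction to polynomials is essential for our proofs. The process
differs from the Euler scheme for (1.3), and it uses Gaussian means of
$\Phi$, which are computed from the coefficients of $\Phi$. The constants
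$c(m)$ are large, and we do not know whether the exponent $1/3$ is optimal.

Section 2 contains the basic inequalities and the proof of (1.6). Section 3
contains the process and the proof of (1.5).

\section{Statement and Proof of the Stability Results}

Let $B$ be a monotone polynomial map of $\R^n$ of degree at most $m$.
Together with (1.1), consider the variational inequality on a polyhedron:
$$
u\in\Omega:=\{v:Cv\le h\},\qquad (B(u)-f,v-u)\ge0\quad\forall v\in\Omega.
\eqno{(2.1)}
$$
Let $B,f,C,h$ be rational, and let $L\ge\max\{2,m,n\}$ bound their total
binary length. In this section $c$ stands for various absolute constants.
Put $J:=\E B'(\xi)$, where $\xi$ is a standard Gaussian vector, and let
$\Pi$ be the orthogonal projection onto $\ran(J+J^*)$. Both matrices are
rational and computable in time polynomial in $L$.

\medskip

{\bf Theorem 2.1.} {\it (i) Problem (2.1) is solvable if and only if the
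linear system
$$
Cu\le h,\quad\lambda\ge0,\quad(I-\Pi)(B(0)+Ju+C^*\lambda-f)=0
\eqno{(2.2)}
$$
is consistent. In this case (2.1) has a solution of norm at most $2^{L^c}$.

(ii) Equation (1.1) is solvable if and only if $f-B(0)\in\ran J$. In this
case its solution set is $y+\ker J$, estimates (1.6) hold, and for
$r\ge2+\|y\|$ one has}
$$
\|u-y\|\le r^{L^c}\|B(u)-f\|^{1/m}
\qquad(u\perp\ker J,\ \ \|u\|\le r).
\eqno{(2.3)}
$$

\medskip

The example $B(u)=u^m$, with $m$ odd, shows that the exponent in (2.3) is
sharp. For real data the same proof applies, with constants depending on the
data.

For a monotone polynomial $P$ in any Hilbert space, denote
$$
D_P(x,x'):=(P(x)-P(x'),x-x'),\qquad
S_P(x):=\tfrac12\big(P'(x)+P'(x)^*\big)\ge0.
$$
Both of our theorems rest on the fact that $D_P$ behaves like a power of a
distance, with constants independent of the dimension and of the
coefficients.

\medskip

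{\bf Lemma 2.2.} {\it Let $P$ be a monotone polynomial of degree at most
$m$, and let $D=D_P$. For all $x,x',x'',z,z'$ one has
$$
(S_P(x)z,z)\lesssim D(x+z,x),\quad
D(x+tz,x)\lesssim(t^2+|t|^{m+1})D(x+z,x)\ \ (t\in\R),
\eqno{(2.4)}
$$
$$
D(x',x'')\lesssim D(x',x)+D(x'',x),
\eqno{(2.5)}
$$
$$
D(x+z+z',x)\lesssim D(x+z,x)+D(x+z',x),
\eqno{(2.6)}
$$
$$
D(x'+z,x')\lesssim t^{m-1}D(x+z,x)+t^{-2}D(x',x)\quad(t\ge1).
\eqno{(2.7)}
$$
The constants are at most $c^m$.}

\medskip

{\bf Proof of Lemma 2.2.} The function $p(s):=(S_P(x+sz)z,z)$ is a
nonnegative polynomial of degree at most $m-1$, and
$D(x+tz,x)=t\int_0^tp(s)ds$. By the equivalence of norms in a
finite-dimensional space, the moduli of the coefficients of $p$ are
$\lesssim\int_0^1p(s)ds$. This gives (2.4).

For (2.5), translate so that $x=0$ and $P(0)=0$. The polynomial
$$
\Psi(s,t):=D(sx',tx'')=D(sx',0)+D(tx'',0)-t(P(sx'),x'')-s(P(tx''),x')
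$$
is nonnegative and has degree at most $m+1$. Hence $\Psi(1,1)$ is $\lesssim$
the integral of $\Psi$ over $[-1,1]^2$. The last two terms have integral
zero, and the first two are estimated by (2.4). This proves (2.5).

The point $x+z+z'$ is the midpoint of $a:=x+2z$ and $a':=x+2z'$. By (2.5)
and (2.4),
$$
D(x+z+z',x)\lesssim D(x+z+z',a)+D(a,x)\lesssim D(a',a)+D(a,x)
\lesssim D(a,x)+D(a',x).
$$
Now (2.4) with $t=2$ gives (2.6). Finally, (2.4)--(2.6) give
$$
D(x'+z,x')\lesssim t^{-2}D(x'+tz,x')\lesssim t^{-2}[D(x+tz,x)+D(x',x)],
$$
and (2.7) follows from (2.4). Expansion in Legendre polynomials shows that
the two norm equivalences used above have constants at most $c^m$. $\Box$

\medskip

{\bf Proof of Theorem 2.1.} We write $\Gamma$ for various numbers not
exceeding $2^{L^c}$. The nonzero singular values of $J$ and of $J+J^*$ are
at least $1/\Gamma$. Since $(Jz,z)=\E(S_B(\xi)z,z)$, inequalities (2.4) and
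(2.7) yield
$$
\|\Pi z\|^2\le\Gamma\big[t^{m-1}D_B(x+z,x)+t^{-2}\E D_B(\xi,x)\big]
\qquad(x,z\in\R^n,\ t\ge1).
\eqno{(2.8)}
$$
We first show that
$$
B(u)=B(0)+Ju+Q(u),\qquad\hbox{where}\quad Q(u)=\Pi Q(\Pi u).
\eqno{(2.9)}
$$
Let $\Pi z=0$. The nonnegative polynomial $(S_B(\cdot)z,z)$ has Gaussian
mean zero, so it vanishes. Thus $(B(x+tz)-B(x),z)=0$ for all $x$ and $t$. By
(2.5), the polynomial $t\mapsto D_B(x+tz,x')$ is bounded, hence constant.
Equating its values at $t=0$ and $t=1$ gives
$$
(B(x')-B(x),z)=(B(x)-B(x+z),x'-x).
$$
So the function $(B(\cdot),z)$ is affine, and its gradient equals
$B(x)-B(x+z)$ for every $x$. This gradient also equals
$\E B'(\xi)^*z=J^*z=-Jz$. Therefore $(Q(x),z)=0$ and $Q(x+z)=Q(x)$, which is
(2.9).

(i) A solution of (2.1) satisfies $B(u)+C^*\lambda-f=0$ with a multiplier
$\lambda\ge0$. Applying $I-\Pi$ gives (2.2).

Conversely, if (2.2) is consistent, it has a solution $(x_0,\lambda_0)$ of
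norm at most $\Gamma$. By (2.9), the vector $p_0:=B(x_0)+C^*\lambda_0-f$
lies in $\ran\Pi$. For $0<\ep\le1$ let $v_\ep$ solve (2.1) with the strongly
monotone operator $B+\ep I$ in place of $B$. Put $z:=v_\ep-x_0$. Testing
with $x_0$ gives
$$
D_B(v_\ep,x_0)+\ep\|z\|^2\le-(p_0,\Pi z)+(\lambda_0,Cz)-\ep(x_0,z).
$$
Since $(\lambda_0,Cz)\le(\lambda_0,h-Cx_0)$, it follows that
$$
D_B(v_\ep,x_0)+\tfrac12\ep\|z\|^2\le\Gamma(1+\|\Pi z\|).
$$
Combining this with (2.8) for $x=x_0$ and $t=1$, we find
$\|\Pi v_\ep\|\le\Gamma$ and $\ep\|v_\ep\|^2\le\Gamma$. In particular,
$\ep v_\ep\to0$.

Choose a sequence $\ep\to0$ along which $\Pi v_\ep$ converges and the set
$\mathcal I$ of constraints active at $v_\ep$ does not change. Then $v_\ep$
and its multiplier solve the following linear system in $(u,\lambda)$:
$$
\Pi u=\Pi v_\ep,\qquad Ju+C^*\lambda=f-B(0)-Q(\Pi v_\ep)-\ep v_\ep,
$$
$$
Cu\le h,\quad\lambda\ge0,\quad(Cu)_i=h_i\ \ (i\in\mathcal I),\quad
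\lambda_i=0\ \ (i\notin\mathcal I).
$$
Its matrix is rational, of polynomial length, and independent of $\ep$. The
right-hand sides for which such a system is consistent form a closed cone,
so the limit system is consistent. Its right-hand side has norm at most
$\Gamma$. Cramer's rule, applied to a minimal face of its solution set,
gives a solution of norm at most $\Gamma$. By (2.9) this solution satisfies
$B(u)+C^*\lambda=f$, and complementarity shows that $u$ solves (2.1).

(ii) As $J$ is monotone, $\ker J=\ker J^*\subset\ker\Pi$. Hence
$\ran\Pi\subset\ran J=(\ker J)^\perp$. Part (i) with $\Omega=\R^n$ now gives
the solvability criterion and the bound for $\|y\|$. By (2.9), $B$ is
invariant under shifts by elements of $\ker J$, so $y\perp\ker J$.

From here on $\Gamma$ stands for numbers not exceeding $r^{L^c}$. Let $u$ be
as in (2.3), and put $z:=u-y$ and $\sigma:=\|B(u)-f\|$. From (2.9),
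$$
\|z\|\le\Gamma\|Jz\|\le\Gamma\big(\sigma+\|Q(\Pi u)-Q(\Pi y)\|\big)
\le\Gamma(\sigma+\|\Pi z\|).
$$
From (2.8), $\|\Pi z\|^2\le\Gamma(t^{m-1}\sigma\|z\|+t^{-2})$. Therefore
$\|z\|\le\Gamma(t^{m-1}\sigma+t^{-1})$ for all $t\ge1$. Take
$t=\sigma^{-1/m}$ if $0<\sigma\le1$, and let $t\to\infty$ if $\sigma=0$. If
$\sigma>1$, use $\|z\|\le2r$. This proves (2.3).

The case $\sigma=0$ shows that the solution set is $y+\ker J$. By (2.9),
$\ep V_\ep=B(y)-B(V_\ep)$ lies in $\ran J$. So (2.3) applies to $u=V_\ep$
with $r=2+\|y\|$, and this completes the proof of (1.6). $\Box$

\medskip

{\bf Remark 2.3.} Theorem 2.1 yields polynomial time in the Turing model,
even if $m$ is a part of the input. Solvability is decided by linear algebra
or linear programming. To approximate $y$ within $2\eta\le1$, choose
$\ep=(2^{-L^c}\eta)^m$ by (1.6). Let $F:=B+\ep I-f$, and let $\Lambda_0$ be
its Lipschitz constant in the ball of radius $2^{L^c}+1$. For $u$ in this
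ball, either $\|F(u)\|\le\ep\eta$, and then $\|u-y\|\le2\eta$, or
$$
(F(u),u-V_\ep)\ge\ep\Lambda_0^{-2}\|F(u)\|^2
>\ep^2\eta\Lambda_0^{-2}\|F(u)\|.
$$
In the second case $F(u)$ separates $u$ from the ball of radius
$\ep^2\eta\Lambda_0^{-2}$ about $V_\ep$. As long as it receives separating
hyperplanes, the ellipsoid method [13, Theorem 3.2.1] encloses this small
ball in an ellipsoid of any prescribed volume, in time polynomial in the
input length and the logarithm of that volume. Hence the first case occurs
in time polynomial in $L$ and $\log(1/\eta)$.

\section{Linearly Convergent Iterative Process}

We return to assumption A). Let $\nu$ and $\kappa$ be small positive numbers
depending on $m$ only, which are chosen in the proof below. Put
$S_A:=\frac12(A+A^*)$ and
$$
\theta_k:=2^{-k}\rho^2(\Lambda+\ep),\quad
\ep_k:=\ep+\rho^{-2}\theta_k,\quad
\tau_k:=\kappa\theta_k/d,\quad W_0:=\nu(S_A+\ep_0I).
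\eqno{(3.1)}
$$
At stage $k$ we have a point $u_k$ and a bounded, positive definite,
selfadjoint operator $W_k$. Put $\Sigma_k:=\tau_kW_k^{-1}$. Let $\zeta_k$ be
a centered Gaussian vector in $H_1$ with the trace class covariance
$K\Sigma_kK^*$, and define
$$
\Phi_k(x):=\E\Phi(x+\zeta_k),\qquad F_k(v):=Av+K^*\Phi_k(Kv)+\ep_kv-f.
\eqno{(3.2)}
$$
No sampling is involved. Indeed,
$\Phi_k=\sum_{j\le m/2}(2^jj!)^{-1}\mathcal L^j\Phi$, where $\mathcal L$
contracts the second derivative with the covariance. The point $u_{k+1}$ is
the approximate solution of
$$
G_k(v):=F_k(v)+W_k(v-u_k)=0
\eqno{(3.3)}
$$
which is constructed in Lemma 3.3, and
$$
W_{k+1}:=\tfrac14W_k+\nu S_{F_k}(u_k).
\eqno{(3.4)}
$$
A {\it Newton step} consists of one evaluation of $F_k(v)$ and $F_k'(v)$ and
the solution of a linear equation with an operator $F_k'(v)+\mu W_k$,
$\mu>0$, for at most two right-hand sides. Besides its Newton steps, a stage
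requires one inversion of $W_k$ and one averaging (3.2).

\medskip

{\bf Theorem 3.1.} {\it Under assumption A), one can choose $\nu$ and
$\kappa$, depending on $m$ only, so that every stage takes
$\lesssim d^{1/3}\log^2d$ Newton steps, and}
$$
\|u_k-V_\ep\|^2\lesssim2^{-k}\rho^2(1+\Lambda/\ep),\qquad k\ge0.
\eqno{(3.5)}
$$

\medskip

Estimate (1.5) is an immediate consequence. The proof uses two lemmas, which
are established after it.

\medskip

{\bf Lemma 3.2.} {\it Let $\zeta$ be a centered Gaussian vector in $H_1$
with covariance $Z$, and let $\bar\Phi(x):=\E\Phi(x+\zeta)$. There are
$c_0\ge1$ and $\beta>0$, depending on $m$ only, such that
$$
c_0^{-1}D_\Phi(x',x)\le(\bar\Phi(x')-\Phi(x),x'-x)+c_0\E D_\Phi(x+\zeta,x),
\eqno{(3.6)}
$$
$$
|(S_{\bar\Phi}'(x)[a]z,z)|\le\beta(S_{\bar\Phi}(x)z,z)
\qquad\hbox{whenever}\quad a\otimes a\le Z.
\eqno{(3.7)}
$$
If $\zeta=\zeta'+\zeta''$ with independent centered Gaussian summands, and
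$Z'$ is the covariance of $\zeta'$, then}
$$
\E D_\Phi(x+\zeta,x+\zeta'')=\tr(S_{\bar\Phi}(x)Z').
\eqno{(3.8)}
$$

\medskip

Consider a Hilbert space with inner product $\la\cdot,\cdot\ra$ and norm
$|\cdot|$. We call a monotone polynomial $P$ of degree at most $m$ in this
space {\it regular} if
$$
|\la S_P'(v)[a]z,z\ra|\le\beta|a|\,\la S_P(v)z,z\ra\qquad\forall v,a,z.
\eqno{(3.9)}
$$
This property is preserved if $P$ is multiplied by a positive number, or if
a monotone affine map is added to it.

\medskip

{\bf Lemma 3.3.} {\it Let $P$ be regular, let $N\ge2$ be an integer, and let
$R:=N^{3/2}$. Suppose that $|S_P(u)|\le R^3$ and that the solution of
$P(U)+U-u=0$ satisfies $|U-u|\le R$. Then a point $v$ with
$|P(v)+v-u|\le R$ can be obtained from $u$ in $\lesssim N\log^2N$ Newton
steps.}

\medskip

{\bf Proof of Theorem 3.1.} Write $V:=V_\ep$, $\|z\|_W^2:=(Wz,z)$, and
$$
\omega(x):=D_\Phi(KV+x,KV),\qquad
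\Delta_k(z):=(Az,z)+\ep_k\|z\|^2+\omega(Kz).
$$
From the definitions,
$$
\Delta_{k+1}\le\Delta_k\le2\Delta_{k+1},\qquad W_k\ge\nu(S_A+\ep_kI).
\eqno{(3.10)}
$$
We prove by induction that, for a suitable $b=b(m)\ge8$,
$$
\Delta_k(u_k-V)\le b\theta_k,\qquad
\|z\|_{W_k}^2\le\frac{\Delta_k(z)+\theta_k}{b+1}\ \ \forall z,\qquad
\E\omega(\zeta_k)\le\theta_k.
\eqno{(3.11)}
$$
The first inequality implies (3.5). The second says that the metric $W_k$ is
not too strong, and the third says that the smoothing is not too wide. The
numbers $b,\nu,\kappa$ are fixed in this order, with $\kappa\le\nu$. The
constants in the induction never depend on $\kappa$. Assume that (3.11)
holds for some $k$.

{\it Step 1: an error estimate for (3.3).} Let $v\in H$ and $z:=v-V$. By
(1.2), $B(V)+\ep_kV-f=\rho^{-2}\theta_kV$. Apply (3.6) with $x=KV$ and
$x'=Kv$, and add the linear part. This gives
$$
c_0^{-1}\Delta_k(z)\le(F_k(v),z)-\rho^{-2}\theta_k(V,z)+c_0\theta_k.
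$$
Since $\|V\|\le\rho$ and $\Delta_k(z)\ge\rho^{-2}\theta_k\|z\|^2$, the
modulus of the middle term is at most $(\theta_k\Delta_k(z))^{1/2}$.
Further,
$$
(F_k(v),z)=(G_k(v),z)-\|z\|_{W_k}^2+(W_k(u_k-V),z),
$$
and $\|u_k-V\|_{W_k}^2\le\theta_k$ by (3.11). Young's inequality yields
$$
\Delta_k(v-V)+\|v-V\|_{W_k}^2\le
c_1\big(\|G_k(v)\|_{W_k^{-1}}^2+\theta_k\big),
\eqno{(3.12)}
$$
where $c_1=c_1(m)\ge1$ does not depend on $b$ or $\nu$. Fix
$b:=2c_1(16c_1+17)$.

{\it Step 2: the new metric.} Let $Y:=K^*S_{\Phi_k}(Ku_k)K$, so that
$S_{F_k}(u_k)=S_A+\ep_kI+Y$. By (2.6) and (3.11),
$$
\E D_\Phi(Ku_k+\zeta_k,KV)\lesssim\theta_k.
\eqno{(3.13)}
$$
Hence (2.4) and (2.7) with $t=1$ give
$$
(Yz,z)=\E(S_\Phi(Ku_k+\zeta_k)Kz,Kz)\lesssim\omega(Kz)+\theta_k.
$$
Thus $(S_{F_k}(u_k)z,z)\le c_2(\Delta_k(z)+\theta_k)$ with $c_2=c_2(m)\ge1$.
Fix $\nu:=1/(4c_2(b+1))$. Then (3.4) and (3.10) give the second inequality
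in (3.11) for $k+1$.

{\it Step 3: the new point.} Give $H$ the inner product
$\la a,z\ra:=(\Sigma_k^{-1}a,z)$, and put $P:=W_k^{-1}F_k$. Then
$\la S_P(v)z,z\ra=\tau_k^{-1}(S_{F_k}(v)z,z)$, so $P$ is monotone. If
$|a|=1$, then $Ka\otimes Ka\le K\Sigma_kK^*$. Therefore $P$ is regular, by
(3.7). Note that
$$
|P(v)+v-u_k|^2=\tau_k^{-1}\|G_k(v)\|_{W_k^{-1}}^2.
$$
Let $N$ be the least integer such that $R^2=N^3\ge2(c_1+1)d/\kappa$. Then
$N\ge2$ and $R^2\le16(c_1+1)d/\kappa$. For the zero $U$ of $G_k$, estimate
(3.12) gives
$$
|U-u_k|^2\le2(c_1+1)\theta_k/\tau_k\le R^2.
$$
By (3.8) with $\zeta''=0$, and by (2.5), (3.11) and (3.13),
$$
\tr(Y\Sigma_k)=\E D_\Phi(Ku_k+\zeta_k,Ku_k)\lesssim\theta_k.
$$
With (3.10) this gives
$|S_P(u_k)|\le\nu^{-1}+\tau_k^{-1}\tr(Y\Sigma_k)\lesssim R^2$. As
$R^2\ge1/\kappa$, we have $|S_P(u_k)|\le R^3$ if $\kappa$ is small.

Lemma 3.3 now provides a point $u_{k+1}$ with
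$$
\|G_k(u_{k+1})\|_{W_k^{-1}}^2\le\tau_kR^2\le16(c_1+1)\theta_k.
$$
By (3.12) and the choice of $b$, the first inequality in (3.11) holds for
$k+1$.

{\it Step 4: the new Gaussian vector.} Put $r:=\rho\|K\|_2$. Restricting
$\Phi'$ to lines through the origin, one finds
$\|\Phi'(x)\|\lesssim M(1+\|x\|/r)^{m-1}$. By (3.10) and $\kappa\le\nu$, we
have $\Sigma_k\le\rho^2I$. So $\E\|\zeta_k\|^2\le r^2$, and the Gaussian
moments satisfy $\E\|\zeta_k\|^j\lesssim r^j$ for $j\le m$. It follows that
$$
K^*S_{\Phi_k}(Kv)K\lesssim MK^*K\qquad\hbox{if}\quad
\|v\|\le(1+\sqrt b)\rho.
\eqno{(3.14)}
$$
This applies to $v=u_k$, since $\|u_k-V\|^2\le b\theta_k/\ep_k\le b\rho^2$.
So the $j$-th eigenvalue of $Y$ is $\lesssim Ms_j^2$. As
$W_{k+1}\ge\nu(Y+\ep I)$, we obtain
$$
\tr(Y\Sigma_{k+1})\le\nu^{-1}\tau_{k+1}\tr\big(Y(Y+\ep I)^{-1}\big)
\lesssim\tau_kd=\kappa\theta_k.
\eqno{(3.15)}
$$

By (3.4), $\Sigma_{k+1}\le2\Sigma_k$. We may therefore write
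$\zeta_k=\zeta'+\zeta''$ with independent centered Gaussian summands, where
$\sqrt2\,\zeta'$ has the law of $\zeta_{k+1}$. Put $x:=Ku_k+\zeta''$. By
(3.8) and (3.15), $\E D_\Phi(x+\zeta',x)\lesssim\kappa\theta_k$. Together
with (2.5) and (3.13), this gives $\E D_\Phi(x,KV)\lesssim\theta_k$. Now
(2.4) and (2.7), with $x'=KV$, imply
$$
\E\omega(\zeta_{k+1})\lesssim\E\omega(\zeta')
\lesssim(t^{m-1}\kappa+t^{-2})\theta_k,\qquad t\ge1.
$$
Take $t=\kappa^{-1/(m+1)}$. For small $\kappa$ we get the third inequality
in (3.11) for $k+1$.

{\it Step 5: the case $k=0$.} The operator $B$ is $\Lambda$-Lipschitz in the
ball $\|u\|\le\rho$, and $\ep_0=\Lambda+2\ep$. Hence
$\Delta_0(u_0-V)\le4\rho^2(\Lambda+\ep_0)=8\theta_0$. Next,
$\|z\|_{W_0}^2\le\nu\Delta_0(z)$. Finally, (3.14) was derived without
(3.11), and $\ep_0\ge\max\{\ep,Ms_j^2\}$. So (3.8) gives
$$
\E\omega(\zeta_0)=\tr\big(K^*S_{\Phi_0}(KV)K\Sigma_0\big)
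\lesssim\tau_0\sum_jMs_j^2/\ep_0\le\kappa\theta_0.
$$
Thus (3.11) holds for $k=0$ if $\kappa$ is small.

All the conditions imposed on $\kappa$ involve $m$ only. Once $\kappa$ is
fixed, $N\lesssim d^{1/3}$, and Lemma 3.3 gives the number of Newton steps.
$\Box$

\medskip

{\bf Proof of Lemma 3.2.} Put
$e(x):=\E D_\Phi(x+\zeta,x)=\E(\Phi(x+\zeta),\zeta)$. By (2.5), with some
$c=c(m)$,
$$
c^{-1}D_\Phi(x',x)\le\E D_\Phi(x'+\zeta,x)+e(x')
=(\bar\Phi(x')-\Phi(x),x'-x)+2e(x').
$$
By (2.7), $e(x')\lesssim t^{m-1}e(x)+t^{-2}D_\Phi(x',x)$. For large $t=t(m)$
the last term is absorbed by the left side, and (3.6) follows.

If $a\otimes a\le Z$, then $\zeta$ has the law of $\tilde\zeta+\gamma a$,
where $\gamma$ is a standard normal variable independent of the Gaussian
vector $\tilde\zeta$. The function $p(s):=\E(S_\Phi(x+\tilde\zeta+sa)z,z)$
is a nonnegative polynomial of degree at most $m-1$. Inequality (3.7) says
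that $|\E p'(\gamma)|\le\beta\E|p(\gamma)|$. This holds because
$\E|p(\gamma)|$ is a norm on the polynomials of that degree.

The left side of (3.8) equals $\E(\Phi(x+\zeta),\zeta')$. Expand $\zeta'$ in
an eigenbasis of $Z'$ and integrate by parts in each Gaussian coordinate.
The result is (3.8). $\Box$

\medskip

It remains to prove Lemma 3.3. For a regular $P$ put
$|z|_v^2:=\la S_P(v)z,z\ra$. Then
$$
S_P(v')\le e^{\beta|v'-v|}S_P(v),\qquad
S_P(v')\lesssim(1+|v'-v|)^{m-1}S_P(v).
\eqno{(3.16)}
$$
The first bound follows by integrating (3.9). The second follows from the
first, applied on a unit segment, because $S_P$ is a polynomial. The
identity
$$
\la P''[a,a'],z\ra=\la S_P'[a]a',z\ra+\la S_P'[a']a,z\ra-\la S_P'[z]a,a'\ra,
$$
familiar from the proof of Korn's inequality, expresses the whole second
derivative through $S_P'$. With the polarized form of (3.9) it gives
$$
|\la P''(v)[a,a'],z\ra|\le
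\beta\big(|a|\,|a'|_v|z|_v+|a'|\,|a|_v|z|_v+|z|\,|a|_v|a'|_v\big).
\eqno{(3.17)}
$$
The next lemma counts the steps needed to follow the curve $T(x)=tT(w)$,
$0\le t\le1$. Up to a change of time, this curve is the DSM trajectory
$\dot x=-T'(x)^{-1}T(x)$, $x(0)=w$.

\medskip

{\bf Lemma 3.4.} {\it Let $T$ be regular, $S_T\ge I$, and $T(\hat v)=0$.
From any $w$, a point $x$ with $|T(x)|\le1/3$ is reached in
$\lesssim D_T(w,\hat v)^{1/2}+\log(2|S_T(\hat v)|)$ Newton steps.}

\medskip

{\bf Proof of Lemma 3.4.} Let $|\cdot|_v$ be the norm defined by $S_T(v)$,
and let $|\cdot|_v^*$ be its dual. Then $|z|\le|z|_v$ and
$|T'(v)^{-1}r|_v\le|r|_v^*$. Let $\alpha=\alpha(m)>0$ be small. By (3.16) we
may assume that the norms $|\cdot|_v$ at points within distance $3\alpha$ of
each other differ by a factor at most 2. Put $g:=T(w)$, $x_0:=w$, $t_0:=1$,
and
$$
x_{j+1}=x_j-T'(x_j)^{-1}[T(x_j)-t_{j+1}g],
\eqno{(3.18)}
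$$
where $t_{j+1}$ is the least number in $[0,t_j]$ for which
$|x_{j+1}-x_j|_{x_j}\le\alpha$. It is found from a quadratic equation.

Let $r_j:=T(x_j)-t_jg$. Then $r_0=0$, and $r_{j+1}$ is the Taylor remainder
of the step (3.18). By (3.17),
$$
|r_{j+1}|_{x_{j+1}}^*\lesssim|x_{j+1}-x_j|_{x_j}^2\le\alpha^2.
\eqno{(3.19)}
$$
For small $\alpha$ the left side is at most $\alpha$. So the value
$t_{j+2}=t_{j+1}$ satisfies the constraint at the next step, and the process
is well defined.

Let $X_j:=T^{-1}(t_jg)$. By (2.4),
$$
|x_j-X_j|_{x_j}^2\lesssim D_T(x_j,X_j)=\la r_j,x_j-X_j\ra,
$$
whence $|x_j-X_j|_{x_j}\lesssim\alpha^2$. If $t_{j+1}>0$, then
$|x_{j+1}-x_j|_{x_j}=\alpha$ by minimality. For small $\alpha$ this gives
$|X_{j+1}-X_j|_{X_j}\ge\alpha/4$. By (2.4) again,
$$
\alpha^2\lesssim D_T(X_j,X_{j+1})=(t_j-t_{j+1})\la g,X_j-X_{j+1}\ra.
$$
Suppose that $t_l>0$. Take square roots, sum over $j<l$, and apply the
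Cauchy--Schwarz inequality. Since $\la g,X_l-\hat v\ra\ge0$ by monotonicity,
we get
$$
l\alpha\lesssim\la g,w-X_l\ra^{1/2}\le\la g,w-\hat v\ra^{1/2}
=D_T(w,\hat v)^{1/2}.
$$

Once $t_j=0$, one has $|x_{j+1}-x_j|_{x_j}\le|r_j|_{x_j}^*\le\alpha$. By
(3.19), each further step at least halves $|r_j|_{x_j}^*$. Now $X_j=\hat v$,
so
$$
|T(x_j)|\le|S_T(x_j)|^{1/2}|r_j|_{x_j}^*
\le2|S_T(\hat v)|^{1/2}|r_j|_{x_j}^*.
$$
This accounts for the logarithmic term. $\Box$

\medskip

{\bf Proof of Lemma 3.3.} For $0<\lambda\le1$ put
$P_\lambda(v):=\lambda P(v)+v-u$, and let $U_\lambda$ be its zero. With
$a:=|U_\lambda-u|$ and $a_1:=|U-u|$, the inequality $D_P(U_\lambda,U)\ge0$
gives $(a-a_1)(a/\lambda-a_1)\le0$. Hence $a\le a_1\le R$, and strong
monotonicity yields
$$
|v-u|\le|P_\lambda(v)|+R\qquad\forall v.
\eqno{(3.20)}
$$
By (3.16) and (3.17), $|S_P(v)|+|P''(v)|\lesssim R^{m+2}$ in the ball
$|v-u|\le9R$.

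Choose an integer $\ell\ge0$, $\ell\lesssim\log N$, such that
$\lambda=2^{-\ell}$ satisfies $\lambda|P''|\le1/R$ in this ball. Make one
full Newton step for $P_\lambda$ from $u$. By Taylor's formula the resulting
point $v$ satisfies $|v-U_\lambda|\le R/2$. Hence $|v-u|\le3R/2$ and
$|P_\lambda(v)|\le9R/8$.

If $|P_\lambda(v)|\le R$, then (3.20) gives
$|P_{2\lambda}(v)|=|2P_\lambda(v)-(v-u)|\le4R$. We can thus double $\lambda$
until it equals 1, provided that the following statement holds.

{\it From a point $v_0$ with $|P_\lambda(v_0)|\le4R$ one reaches a point $v$
with $|P_\lambda(v)|\le R$ in $\lesssim N\log N$ Newton steps.}

To prove it, put $G:=P_\lambda/N$. For $0\le i<5N$ let
$T_i(v):=G(v)+v-v_i$, and let $\hat v_i$ be the zero of $T_i$. Apply Lemma
3.4 to $T_i$, starting from
$$
w_0:=v_0,\qquad w_i:=2v_i-v_{i-1}\quad(i\ge1),
$$
and call the result $v_{i+1}$. Denote $g_i:=G(v_i)$,
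$e_{i+1}:=T_i(v_{i+1})$ and $D_i:=D_G(v_{i+1},v_i)$. Then
$$
|g_0|^2\le16N,\qquad|e_{i+1}|\le1/3,\qquad v_{i+1}-v_i=e_{i+1}-g_{i+1}.
$$
Expanding $D_i=\la g_{i+1}-g_i,e_{i+1}-g_{i+1}\ra$, we find
$$
|g_{i+1}|^2+\tfrac12|g_{i+1}-g_i|^2+2D_i\le|g_i|^2+\tfrac29.
\eqno{(3.21)}
$$
Since $2D_i\ge2|v_{i+1}-v_i|^2/N\ge(|g_{i+1}|^2-\frac29)/N$, this implies
$$
(1+1/N)|g_{i+1}|^2\le|g_i|^2+\tfrac49.
$$
Thus $|g_i|^2\le16N$ for all $i$, and
$|g_{5N}|^2\le2^{-5}\cdot16N+\frac49N<N$. The last inequality gives
$|P_\lambda(v_{5N})|\le R$.

Let us count the steps. By (3.20), $|v_i-u|\le5R$. Also
$|\hat v_i-v_i|\le|g_i|\le4R$. So $\hat v_i$ lies in the ball above, and the
logarithmic term in Lemma 3.4 is $\lesssim\log N$.

For the other term, first note that
$D_{T_0}(w_0,\hat v_0)\le|g_0|^2\le16N$. For $i\ge1$ one has
$$
|w_i-v_{i+1}|\le|g_{i+1}-g_i|+\tfrac23,\qquad
D_{T_i}(v_{i+1},\hat v_i)\le|e_{i+1}|^2\le\tfrac19.
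$$
Moreover, $D_G(w_i,v_i)\lesssim D_{i-1}$ by (2.4) with $x=v_i$ and $t=-1$.
Using (2.5) for $T_i$ and then for $G$, we obtain
$$
D_{T_i}(w_i,\hat v_i)\lesssim1+|w_i-v_{i+1}|^2+D_G(w_i,v_{i+1})
\lesssim1+|g_{i+1}-g_i|^2+D_{i-1}+D_i.
$$
Summation of (3.21) now shows that
$\sum_{i<5N}D_{T_i}(w_i,\hat v_i)\lesssim N$. By the Cauchy--Schwarz
inequality, $\sum_{i<5N}D_{T_i}(w_i,\hat v_i)^{1/2}\lesssim N$. This proves
the statement. It is used $\ell+1$ times, and the lemma follows. $\Box$

\medskip

We close with two consequences for the original equation (1.1), which is
assumed solvable.

\medskip

{\bf Corollary 3.5.} {\it (i) Let A) hold, $\|f_\d-f\|\le\d\le1$, and
$\ep=\d^\gamma$ with $0<\gamma<1$. Apply the process to the data $f_\d$,
with a fixed $\rho\ge\max\{\|u_0\|,\|y\|+1\}$, and stop it at the accuracy
$\eta=\d$ in (1.5). The result $u_\d$ tends to $y$ as $\d\to0$. The number
of Newton steps is $O(\ep^{-1/(6a)}\log^3\frac1\ep)$ if $s_j=O(j^{-a})$ with
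$a>1/2$. It is $O\big((\log\frac1\d)^{4/3}(\log\log\frac1\d)^2\big)$ if the
$s_j$ decay exponentially.

(ii) In the setting of Theorem 2.1, for $0<\eta\le1$, a point within
distance $\eta$ of $y$ is found in
$$
\lesssim n^{1/3}\log^2(n+2)\,\big(L^c+\log(1/\eta)\big)
$$
Newton steps, each with an $n\times n$ matrix.}

\medskip

{\bf Proof.} (i) The solution of (1.2) with the data $f_\d$ has norm at most
$\|y\|+\d/\ep\le\rho$. So Theorem 3.1 applies, and
$$
\|u_\d-y\|\le\rho\d+\d/\ep+\|V_\ep-y\|\to0.
$$
In the two cases, (1.4) gives $d=O(\ep^{-1/(2a)})$ and $d=O(\log\frac1\ep)$
respectively. Insert these bounds in (1.5).

(ii) Use (1.5) and (1.6) with $A=0$, $K=I$, $d=n+2$, $u_0=0$,
$\rho=2^{L^c}$, $\ep=(\eta/(2\rho))^m$, and the relative accuracy
$\eta/(2\rho)$. $\Box$

\end{document}
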